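\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{bm}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Xh}{\widehat{\mathbb{X}}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\Ab}{\mathbb{A}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Gb}{\mathbb{G}}
\newcommand{\Pd}{\mathrm{P}_{\bm{d}}}
\begin{document}
\title{Short Proofs of PAC Infinite-Time Safety Guarantees for Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short Proofs of PAC Infinite-Time Safety Guarantees}
\institute{}
\maketitle

\begin{abstract}
This paper gives short proofs of the infinite-time safety theorems of Wu, Ong and Xue, which concern discrete-time systems with continuous dynamics, a compact safe set, and i.i.d.\ disturbances in a compact set. Their probably approximately correct (PAC) theorem fits a barrier function, linear in $m$ parameters, to $M\ge\frac{2}{\epsilon}(\ln\frac1\delta+m)$ samples by a convex program with a fixed convex tie-break rule. With confidence $1-\delta$, every certified state is then safe forever with probability at least $(1-\epsilon)^K$, where $K$ is the certified time to reach a given robust invariant set. The difficult ingredient is the sample bound, which the original proof imports from scenario theory. We derive it from Helly's theorem and the binomial theorem by counting the subsamples that reproduce the optimizer. A deterministic argument along the trajectory finishes the proof. We also give a direct proof of their characterization for disturbances with full support: some state is safe forever with positive probability exactly when the safe set contains a nonempty compact robust invariant set. Finally, the sum-of-squares version for polynomial systems follows from the same two steps as the PAC theorem.
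\keywords{Infinite-time Safety \and PAC Certification \and Scenario Optimization \and Robust Invariant Sets}
\end{abstract}

\section{Introduction}
\label{sec:intro}

A stochastic system is safe over an infinite horizon if its state never leaves a prescribed region. When the law of the disturbance is unknown, a lower bound on the probability of this event has to be inferred from finitely many observations. Wu, Ong and Xue \cite{wox} showed how to do so. They compute a robust invariant set, and then use the observations to fit a barrier function that guides the state into it. Their paper has two central results: a characterization of when such a set exists \cite[Theorem~1]{wox}, and a PAC guarantee for the fitted barrier \cite[Theorem~2]{wox}.

Both proofs have several layers. The characterization passes through upper semicontinuity of the safety probability, a Bellman equation, and an almost-surely invariant set, which is then shown to be robustly invariant. The PAC guarantee takes a one-step estimate from \cite{wwox}, where it rests on scenario theory, and propagates it with a stopping time and conditional expectations.

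This paper proves both results directly. We use no lemma of \cite{wox,wwox} and no generalization bound from scenario or learning theory. Beyond elementary analysis and probability, we use Helly's theorem and, only to check that the optimizer is a random variable, the measurable maximum theorem.

Our contributions are the following.
\begin{enumerate}
\item \textbf{The sample bound from one count.} At least $2^{M-m}$ of the $2^M$ subsamples reproduce the optimizer of a sampled convex program in $m$ variables with convex tie-breaking. Summing over subsamples bounds the failure probability by $2^m(1-\epsilon/2)^M$. Degenerate programs need no separate treatment.
\item \textbf{Safety from one product event.} There is a single set of good disturbances that serves all states. A certified state is safe whenever the first $K$ disturbances are good.
\item \textbf{The characterization from one limit point.} Under full support, a limit of states whose safety probabilities tend to a positive supremum is safe under every disturbance signal.
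\end{enumerate}
The contribution lies in the proofs. Our sample condition has $m\ln2$ where \cite{wox} has $m$, but still sharper bounds are already known.

\subsection*{Related Work}

We review the proofs closest to ours and indicate what we borrow from them.

\noindent\textbf{Scenario bounds.} Calafiore and Campi \cite{cc05,cc06} used Helly's theorem to bound the number of constraints that determine the optimizer. We take that step, and the tie-break rule, from them. The sample size $\frac2\epsilon(\ln\frac1\delta+m)$ appears in \cite{cgp}. Its standard derivation finds the exact law of the violation probability for fully supported programs from its moments, reduces general programs to that case \cite{cg08,cal10}, and then estimates a binomial tail. Exponential expressions like ours arise in that last step \cite{alamo}. Recent work extends the moment method to abstract decision rules \cite{cal26a}, gives sharp bounds when the determining subsample is not unique \cite{cal26b}, and simplifies the proof of a bound for compressions of variable size \cite{pt}.

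\noindent\textbf{Subsampling arguments.} Two elementary proofs are nearest to ours. Bousquet, Hanneke, Moran and Zhivotovskiy \cite[Theorem~15]{bhmz} split the sample into $2m$ blocks and take a union bound over the choices of $m$ blocks. Their bound asks for $M\ge2m+\frac2\epsilon(\ln\frac1\delta+m\ln4)$, which is more than \cite{wox} allows. Berger \cite{berger} passes to an augmented decision problem and works with subsamples of a fixed size. His bound involves a ratio of binomial coefficients, so an explicit sample size still requires choosing the subsample size and estimating the ratio. The idea of testing a subsample's optimizer on the omitted samples belongs to this literature. Our change is to sum over \emph{all} subsamples with equal weight. This removes the blocks, the augmentation and the choice of size, and the sum has a closed form that yields the required constant. It amounts to keeping each sample with probability $1/2$, in the spirit of Clarkson and Shor \cite{cs}.

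\noindent\textbf{Invariance and reach-avoid arguments.} Tkachev and Abate \cite{ta} proved the characterization with almost-sure invariance for weakly continuous Markov processes. They use semicontinuous finite-horizon value functions, nested compact level sets and a contraction. The proof in \cite{wox} studies the maximizers of the safety probability. We keep the idea of looking at the safest states and combine it with the familiar observation that one escaping disturbance sequence gives a positive chance of escape. A maximizing sequence then suffices, so semicontinuity is not needed. The geometric growth argument for the barrier is that of \cite{zhao}, recalled in \cite[Proposition~1]{wox}. We apply it to the set of good disturbances.

\paragraph{Organization.} Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:pac} presents the two main theorems, and Section~\ref{sec:sdp} the sum-of-squares version. Section~\ref{sec:con} concludes. Appendix~\ref{sec:pro} contains the deferred proofs in full.

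\paragraph{Notation.} We write $\mathbb{N}=\{0,1,\dots\}$ and $[M]=\{1,\dots,M\}$. A bar over a set denotes its closure, and $\Sigma[\bm x]$ is the cone of sum-of-squares (SOS) polynomials in $\bm x$.

\section{Preliminaries}
\label{sec:pre}

This section recalls the setting of \cite{wox}.

\paragraph{System model.} The state evolves by
\begin{equation}
\label{eq:system}
\bm x(j+1)=\bm f(\bm x(j),\bm d(j)),\qquad j\in\mathbb{N},
\end{equation}
where $\D$ is a compact subset of a Euclidean space, $\bm f:\R^n\times\D\to\R^n$ is continuous, and the $\bm d(j)$ are i.i.d.\ with Borel law $\Pd$ on $\D$. The law has \emph{full support} if every nonempty relatively open subset of $\D$ has positive probability. Only Theorem~\ref{thm:ris} needs this property.

\begin{definition}[Signals and Trajectories]
A disturbance signal is an element $\pi=\{\bm d(j)\}_{j\in\mathbb{N}}$ of $\D^\infty$, which carries the product law $\mathrm{P}_\pi$. The solution of \eqref{eq:system} with signal $\pi$ and initial state $\bm x$ is written $\bm\phi^{\bm x}_\pi(\cdot)$.
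\end{definition}

\paragraph{Infinite-time safety.} Fix a compact safe set $\X\subseteq\R^n$ and a compact set $\Xh\supseteq\X\cup\bm f(\X\times\D)$. The \emph{safety probability} of $\bm x\in\R^n$ is
\[
V(\bm x):=\mathrm{P}_\pi\big[\bm\phi^{\bm x}_\pi(j)\in\X\text{ for all }j\in\mathbb{N}\big].
\]
The aim is to bound $V$ from below using a sample $D^M=(\bm d^{(1)},\dots,\bm d^{(M)})\sim\Pd^M$.

\begin{definition}[Robust Invariant Set]
A set $\Sb$ is robust invariant if $\bm f(\Sb\times\D)\subseteq\Sb$.
\end{definition}

No trajectory leaves such a set, so $V=1$ on every robust invariant subset of $\X$.

\section{PAC Infinite-Time Safety Certification}
\label{sec:pac}

We first determine when a robust invariant target exists. We then turn to the guarantee for a barrier that guides the state to such a target.

\subsection{From Positive Safety Probability to Invariant Sets}

If some disturbance sequence drives a state out of $\X$, then all nearby states fall short of the supremum of $V$ by a fixed factor. So when the supremum is positive, a maximizing sequence cannot converge to such a state. This observation proves the following result.

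\begin{theorem}[Robust Invariance and Positive Safety Probability]
\label{thm:ris}
Suppose that $\Pd$ has full support. Then $\X$ contains a nonempty compact robust invariant set if and only if $V(\bm x)>0$ for some $\bm x\in\X$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ris}. \qed
\end{proof}

In \cite{wox} the target is computed as $\Sb=\{\bm x\in\Xh\mid v(\bm x)\ge0\}$, where, for some $\gamma_0\in(0,1]$,
\begin{equation}
\label{eq:v}
v(\bm f(\bm x,\bm d))\ge\gamma_0v(\bm x)\ \text{ on }\X\times\D,\qquad v<0\ \text{ on }\Xh\setminus\X.
\end{equation}
The second condition gives $\Sb\subseteq\X$, and the first then gives $\bm f(\Sb\times\D)\subseteq\Sb$. The next subsection uses only these two properties.

\subsection{From Samples to PAC Safety}

Fix $\gamma>1$ and a robust invariant set $\Sb\subseteq\X$ before drawing $D^M$.

\begin{assumption}
\label{as:h}
The barrier template is $h(\bm a,\bm x)=\bm a^\top\bm\psi(\bm x)$, where $\bm a\in\R^m$ and $\bm\psi:\R^n\to\R^m$ is continuous.
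\end{assumption}

For fixed states $\bm x'_1,\dots,\bm x'_{N_o}$ and $U_a>0$, the sampled program of \cite{wox} is
\begin{equation}
\label{eq:prog}
\begin{split}
&\textstyle\min_{\bm a\in[-U_a,U_a]^m}\quad t_0(\bm a):=-\frac1{N_o}\sum_{i=1}^{N_o}h(\bm a,\bm x'_i)\\
\text{s.t.}\;&\begin{cases}
h(\bm a,\bm x)\le0,&\forall\bm x\in\overline{\Xh\setminus\X},\\
h(\bm a,\bm f(\bm x,\bm d^{(j)}))\ge\gamma h(\bm a,\bm x),&\forall\bm x\in\X\setminus\Sb,\ j\in[M].
\end{cases}
\end{split}
\end{equation}
Ties are resolved by a \emph{convex tie-break rule} \cite{cc05,cc06}: fixed convex functions $t_1,\dots,t_\ell:\R^m\to\R$ are minimized in turn until one point remains. The minimum-norm and lexicographic rules are examples. We append the $m$ coordinate functions to this list, which alters no choice that the rule has made.

Write $\bm a\prec\bm b$ if $(t_0(\bm a),t_1(\bm a),\dots)$ lexicographically precedes $(t_0(\bm b),t_1(\bm b),\dots)$. This is a strict total order on $\R^m$. The $t_i$ are continuous, so every nonempty compact set has a least point, and the selected optimizer is the least feasible point.

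The first lemma contains all of the statistics. Its proof counts the subsamples that have the same optimizer as the full sample.

\begin{lemma}[Sample Bound]
\label{lem:count}
Let $\prec$ be the order on $\R^m$ given by a linear objective and a convex tie-break rule. Let $\Ab\subseteq\R^m$ be compact and $\Cb\subseteq\Ab\times\D$ be closed. Suppose that each section $\Cb_{\bm d}:=\{\bm a\mid(\bm a,\bm d)\in\Cb\}$ is convex and contains $\bm0$. Put $\Gb(\bm a):=\{\bm d\mid(\bm a,\bm d)\in\Cb\}$, and let $\bm a^*$ be the least point of $\bigcap_{j\in[M]}\Cb_{\bm d^{(j)}}$. Then, for $\epsilon\in(0,1)$,
\begin{equation}
\label{eq:count}
\Pd^M\big[\,\Pd[\Gb(\bm a^*)]<1-\epsilon\,\big]\le2^m(1-\epsilon/2)^M.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:count}. \qed
\end{proof}

Since $1-\epsilon/2\le e^{-\epsilon/2}$, the right-hand side of \eqref{eq:count} is at most $\delta$ when
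\begin{equation}
\label{eq:M}
M\ge\frac2\epsilon\Big(\ln\frac1\delta+m\ln2\Big).
\end{equation}
The hypothesis $M\ge\frac2\epsilon(\ln\frac1\delta+m)$ of \cite{wox} implies \eqref{eq:M}.

The second lemma contains all of the dynamics, and involves no samples.

\begin{lemma}[Good Disturbances Give Safety]
\label{lem:dyn}
Let $h:\R^n\to\R$ satisfy $h\le0$ on $\Xh\setminus\X$ and $h\le H<\infty$ on $\X\setminus\Sb$. Let $\Gb\subseteq\D$ be a Borel set such that $h(\bm f(\bm x,\bm d))\ge\gamma h(\bm x)$ on $(\X\setminus\Sb)\times\Gb$. If $\bm x\in\X\setminus\Sb$ and $h(\bm x)\ge\beta>0$, then
\[
V(\bm x)\ge\Pd[\Gb]^K,\qquad K=\lfloor\log_\gamma(H/\beta)\rfloor+1.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dyn}. \qed
\end{proof}

Together the two lemmas give \cite[Theorem~2]{wox}.

\begin{theorem}[PAC Infinite-Time Safety]
\label{thm:pac}
Let $\epsilon,\delta\in(0,1)$ and $\gamma>1$, and let $\Sb\subseteq\X$ be a robust invariant set chosen independently of $D^M$. Suppose that Assumption~\ref{as:h} and \eqref{eq:M} hold. Let $\bm a^*$ be the optimizer of \eqref{eq:prog} selected by a convex tie-break rule, and put
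\[
\X_{s,\beta}=\{\bm x\in\X\mid h(\bm a^*,\bm x)\ge\beta\},\qquad H=\sup_{\bm x\in\X\setminus\Sb}h(\bm a^*,\bm x).
\]
\begin{enumerate}
\item[(i)] $V(\bm x)=1$ for every $\bm x\in\Sb$.
\item[(ii)] With probability at least $1-\delta$ over $D^M$, for all $\beta>0$ and all $\bm x\in\X_{s,\beta}\setminus\Sb$,
\[
V(\bm x)\ge(1-\epsilon)^K,\qquad K=\lfloor\log_\gamma(H/\beta)\rfloor+1.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is invariance. For (ii), let $\Ab$ be the set of $\bm a\in[-U_a,U_a]^m$ that satisfy the first constraint of \eqref{eq:prog}, and let
\[
\Cb=\{(\bm a,\bm d)\in\Ab\times\D\mid h(\bm a,\bm f(\bm x,\bm d))\ge\gamma h(\bm a,\bm x)\text{ for all }\bm x\in\X\setminus\Sb\}.
\]
The barrier inequalities are continuous in $(\bm a,\bm d)$ and linear and homogeneous in $\bm a$, so Lemma~\ref{lem:count} applies. With probability at least $1-\delta$ it gives $\Pd[\Gb(\bm a^*)]\ge1-\epsilon$. On this event, apply Lemma~\ref{lem:dyn} to $h(\bm a^*,\cdot)$ and $\Gb(\bm a^*)$. Here $H<\infty$ because $h(\bm a^*,\cdot)$ is continuous and $\X$ is compact. \qed
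\end{proof}

\section{The Semi-definite Programming Version}
\label{sec:sdp}

This section treats the implementation in \cite[Theorem~3]{wox}.

\begin{assumption}
\label{as:poly}
The maps $\bm f$ and $\bm\psi$ are polynomial. There are polynomials $g,\hat g,v$ with $\X=\{g\le0\}$, $\Xh=\{\hat g\le0\}$ and $\Sb=\{\bm x\in\X\mid v(\bm x)\ge0\}$, and $v$ satisfies \eqref{eq:v}.
\end{assumption}

Choose $v$ and two multipliers $\bar s_1,\bar s_2\in\Sigma[\bm x]$ independently of $D^M$. In \cite{wox}, $v$ comes from an SOS program that enforces \eqref{eq:v}, and the multipliers come from an auxiliary sample. Let $s_3,s_4$ range over polynomials with prescribed monomials and coefficients in $[-U_s,U_s]$. The program is
\begin{equation}
\label{eq:sos}
\begin{split}
&\textstyle\min_{\bm a,\kappa,s_3,s_4}\quad t_0(\bm a)\\
\text{s.t.}\;&\begin{cases}
h(\bm a,\bm f(\cdot,\bm d^{(j)}))-\gamma h(\bm a,\cdot)+\kappa(\bar s_1g+\bar s_2v)\in\Sigma[\bm x],\quad j\in[M],\\
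-h(\bm a,\cdot)+s_3\hat g-s_4g\in\Sigma[\bm x],\qquad s_3,s_4\in\Sigma[\bm x],\\
\bm a\in[-U_a,U_a]^m,\qquad\kappa\in[0,100].
\end{cases}
\end{split}
\end{equation}
The statement in \cite{wox} refers to the optimal solution without naming a selection rule. When it is not unique, we use a convex tie-break rule on $(\bm a,\kappa)$.

\begin{theorem}[PAC Safety for the SOS Program]
\label{thm:sos}
Let $\epsilon,\delta\in(0,1)$ and $\gamma>1$. Under Assumptions~\ref{as:h} and~\ref{as:poly}, if $M\ge\frac2\epsilon(\ln\frac1\delta+(m+1)\ln2)$, then conclusions (i) and (ii) of Theorem~\ref{thm:pac} hold for the parameter $\bm a^*$ so selected from \eqref{eq:sos}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sos}. \qed
\end{proof}

\section{Conclusion}
\label{sec:con}

The PAC guarantees of \cite{wox} follow from a count of subsamples and a deterministic growth argument. The characterization by robust invariant sets follows from one convergent maximizing sequence. The count does not recover the sharp binomial bound of scenario theory, but the safety theorems do not need it.

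\appendix
\section{Proofs}
\label{sec:pro}

\subsection{Theorem~\ref{thm:ris}: Robust Invariance and Positive Safety Probability}
\label{app:ris}

\begin{proof}
Since $V=1$ on any robust invariant subset of $\X$, one direction is immediate. For the other, suppose that $s:=\sup_{\R^n}V=\sup_{\X}V>0$, and let
\[
\Sb^*:=\{\bm x\mid\bm\phi^{\bm x}_\pi(k)\in\X\text{ for all }\pi\in\D^\infty,\ k\in\mathbb{N}\}\subseteq\X.
\]
This set is an intersection of closed sets, so it is compact. It is robust invariant because every trajectory from $\bm f(\bm x,\bm d)$ is the tail of a trajectory from $\bm x$. It remains to find a point in it. By compactness of $\X$, choose $\bm x_i\to\bar{\bm x}\in\X$ with $V(\bm x_i)\to s$.

Suppose that $\bar{\bm x}\notin\Sb^*$, so that some sequence of $N\ge1$ disturbances takes $\bar{\bm x}$ into the open set $\R^n\setminus\X$. By continuity, there are a neighborhood $U$ of $\bar{\bm x}$ and a nonempty relatively open set $W\subseteq\D^N$ such that every sequence in $W$ takes every state in $U$ outside $\X$. Full support gives $w:=\Pd^N[W]>0$.

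A trajectory from $U$ can be safe only if its first $N$ disturbances miss $W$ and it stays in $\X$ from time $N$ on. Given those $N$ disturbances, the latter event has probability $V(\bm\phi^{\bm x}_\pi(N))\le s$. Hence $V\le(1-w)s<s$ on $U$, which contradicts $V(\bm x_i)\to s$. So $\bar{\bm x}\in\Sb^*$. \qed
\end{proof}

\subsection{Lemma~\ref{lem:count}: Sample Bound}
\label{app:count}

We use Helly's theorem \cite{helly}: if finitely many convex subsets of $\R^m$ have empty intersection, then some $m+1$ or fewer of them have empty intersection.

\begin{proof}
For $I\subseteq[M]$, let $\bm a_I$ be the least point of $\Ab\cap\bigcap_{j\in I}\Cb_{\bm d^{(j)}}$, a compact set containing $\bm0$. Thus $\bm a^*=\bm a_{[M]}$.

\medskip\noindent\textbf{At least $2^{M-m}$ sets $I$ satisfy $\bm a_I=\bm a^*$.} The set $L=\{\bm a\in\R^m\mid\bm a\prec\bm a^*\}$ is convex. Indeed, given $\bm a,\bm b\in L$, let $i$ be the first index at which $t_i(\bm a)$ or $t_i(\bm b)$ differs from $t_i(\bm a^*)$. Any $\bm z$ strictly between $\bm a$ and $\bm b$ has $t_k(\bm z)\le t_k(\bm a^*)$ for $k<i$ and $t_i(\bm z)<t_i(\bm a^*)$, so $\bm z\in L$.

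The sets $L,\Cb_{\bm d^{(1)}},\dots,\Cb_{\bm d^{(M)}}$ have no common point, and all but $L$ contain $\bm a^*$. Helly's theorem therefore gives $B\subseteq[M]$ with $|B|\le m$ and $L\cap\bigcap_{j\in B}\Cb_{\bm d^{(j)}}=\emptyset$. For each of the $2^{M-|B|}$ sets $I\supseteq B$, the point $\bm a^*$ is feasible and no point of $L$ is. So $\bm a_I=\bm a^*$.

\medskip\noindent\textbf{The count.} Call $\bm a$ \emph{bad} if $\Pd[\Gb(\bm a)]<1-\epsilon$. For each fixed $I\subseteq[M]$, define the event
\[
E_I:=\{\bm a_I\text{ is bad, and }\bm d^{(j)}\in\Gb(\bm a_I)\text{ for all }j\notin I\}.
\]
The samples outside $I$ are independent of each other and of $\bm a_I$, so $\Pd^M[E_I]\le(1-\epsilon)^{M-|I|}$. If $\bm a^*$ is bad, then $E_I$ occurs for every $I$ with $\bm a_I=\bm a^*$. Taking the expected number of events that occur, we obtain
\[
2^{M-m}\,\Pd^M[\bm a^*\text{ is bad}]\le\sum_{I\subseteq[M]}\Pd^M[E_I]\le\sum_{I\subseteq[M]}(1-\epsilon)^{M-|I|}=(2-\epsilon)^M.
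\]
Dividing by $2^{M-m}$ gives \eqref{eq:count}. \qed
\end{proof}

\begin{remark}[Measurability]
The events above are Borel. By the measurable maximum theorem \cite[Theorem~18.19]{ab}, the minimizers of a continuous function over a measurable correspondence with nonempty compact values in $\R^m$ again form such a correspondence. The feasible set for $I$ depends measurably on the sample because its graph is compact. Applying the theorem to $t_0,t_1,\dots$ in turn shows that $\bm a_I$ is Borel. The map $\bm a\mapsto\Pd[\Gb(\bm a)]$ is Borel by Fubini's theorem.
\end{remark}

\subsection{Lemma~\ref{lem:dyn}: Good Disturbances Give Safety}
\label{app:dyn}

\begin{proof}
We have $\beta\le h(\bm x)\le H$, so $K\ge1$ and $\gamma^K\beta>H$. The event $\bm d(0),\dots,\bm d(K-1)\in\Gb$ has probability $\Pd[\Gb]^K$. We show that on this event the trajectory $\bm x_k=\bm\phi^{\bm x}_\pi(k)$ never leaves $\X$.

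If $k<K$, $\bm x_k\in\X\setminus\Sb$ and $h(\bm x_k)\ge\gamma^k\beta$, then $h(\bm x_{k+1})\ge\gamma^{k+1}\beta>0$. Since $\bm x_{k+1}\in\Xh$ and $h\le0$ on $\Xh\setminus\X$, this forces $\bm x_{k+1}\in\X$. By induction, either the trajectory enters $\Sb$ by time $K$ without having left $\X$, or $\bm x_K\in\X\setminus\Sb$ and $h(\bm x_K)\ge\gamma^K\beta>H$. The second case is impossible. In the first, the trajectory stays in $\Sb\subseteq\X$ from then on. \qed
\end{proof}

\subsection{Theorem~\ref{thm:sos}: PAC Safety for the SOS Program}
\label{app:sos}

We use the standard fact that the SOS polynomials of bounded degree form a closed convex cone \cite{bpt}.

\begin{proof}
Condition on $v,\bar s_1,\bar s_2$. By \eqref{eq:v}, $\Sb$ is robust invariant, which gives (i). The last two lines of constraints in \eqref{eq:sos} define a compact convex set. Let $\Ab\subseteq\R^{m+1}$ be its projection onto $(\bm a,\kappa)$. Let $\Cb$ consist of the pairs $((\bm a,\kappa),\bm d)\in\Ab\times\D$ that satisfy the first line with $\bm d$ in place of $\bm d^{(j)}$. The polynomial in that line has bounded degree, and its coefficients are linear in $(\bm a,\kappa)$ and polynomial in $\bm d$. So $\Cb$ is closed, and its sections are convex and contain $\bm0$. Lemma~\ref{lem:count} in dimension $m+1$ gives $\Pd[\Gb(\bm a^*,\kappa^*)]\ge1-\epsilon$ with probability at least $1-\delta$.

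On $\X\setminus\Sb$ we have $g\le0$ and $v<0$, so the first line gives $h(\bm a^*,\bm f(\bm x,\bm d))\ge\gamma h(\bm a^*,\bm x)$ there for all $\bm d\in\Gb(\bm a^*,\kappa^*)$. On $\Xh\setminus\X$ we have $\hat g\le0<g$, so the second line gives $h(\bm a^*,\cdot)\le0$ there. Lemma~\ref{lem:dyn} now yields (ii). \qed
\end{proof}

\end{document}
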